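\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf Inference of the Complier Average Causal Effect with Nonignorable Missing Outcomes and Unspecified Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a randomized trial with noncompliance, the chance of observing a continuous outcome may be an unknown function of that outcome. The complier average causal effect can then be identified by assuming that all subjects in a compliance group share one parameter of an exponential family. We ask whether they need to share it. We let the natural parameter vary across subjects, with an unspecified distribution on a bounded interval in each group. Under a support or a positivity condition, the whole model is identifiable when certain Laplace transforms have no common complex zero, which holds generically. For mixing densities bounded away from zero, we give a necessary and sufficient condition. For a known kernel and parameter range, we construct a confidence interval that is valid at every sample size. Its length is of order $N^{-1/2}$ when the groups are in fact homogeneous and three of them differ. For generic smooth mixtures of normal distributions, its length is of order $(\log\log N/\log N)^m$, and no valid interval has a smaller order. The exponent $m$ is two under perfect compliance, three under one-sided noncompliance and four under two-sided noncompliance.

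\bigskip
\noindent{\bfseries Key Words:} Entire function; Instrumental variable; Missing not at random; Mixture model; Noncompliance; Shadow variable.
\end{abstract}

\section{Introduction}

When subjects do not follow their assigned treatments, randomization still identifies the complier average causal effect, or $CACE$ (Angrist et al., 1996). Missing outcomes call for further assumptions. Frangakis and Rubin (1999) assumed that response is ignorable given the compliance status. Chen et al.\ (2009) and Imai (2009) instead let response depend on a discrete outcome itself, which is the outcome-dependent nonignorable (ODN) mechanism. Chen et al.\ (2014) treated continuous outcomes. They left the ODN mechanism unspecified and gave each compliance group a single distribution from an exponential family.

Under ODN, the group label is a shadow variable: it predicts the outcome, but it does not predict response given the outcome. Tang et al.\ (2003) and Zhao and Ma (2022) combined shadow variables with parametric outcome models. Beppu and Morikawa (2023) allowed a categorical shadow variable and a flexible outcome model, but required a monotone likelihood ratio and a known form for the dependence of response on the outcome. Miao et al.\ (2016) identified finite normal mixtures without a shadow variable by restricting the response mechanism. D'Haultf\oe uille (2010) left both the outcome and the response models nonparametric under a completeness condition. Completeness cannot hold for a continuous outcome and finitely many groups.

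These results suggest that a trial with at most four groups needs a parametric form for either the outcome or the response. However, a compliance group contains patients with very different prognoses. We therefore ask what remains of the result of Chen et al.\ (2014) if every subject has his or her own parameter, drawn from an unknown distribution. We show that identifiability generically survives, even with two groups, and we determine the cost in precision. If there is in fact no heterogeneity and three groups differ, the parametric rate is retained. If the heterogeneity is diffuse, the optimal rate is logarithmic, and its exponent equals the number of groups. We know of no earlier identifiability or rate result for this model.

Our starting point is a cross-relation of the kind used in multichannel blind deconvolution, where Xu et al.\ (1995) identified finite filters whose polynomials have no common zero. Here entire functions replace the polynomials. The exact rate comes from two features of the statistical problem: mixing distributions are nonnegative, and each outcome density integrates to one.

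Section 2 sets up the model. Section 3 states the results on identifiability and confidence intervals. Section 4 gives examples and examines departures from the conditions, and Section 5 discusses limitations. The proofs are in the Appendices.

\section{Notation and Assumptions}

Let $Z$ and $D$ be the binary treatments assigned and received, $Y$ the outcome, and $R$ the indicator that $Y$ is observed. The data are $N$ independent copies of $(Z,D,R,RY)$. Write $D(z)$ and $Y(z)$ for potential values under assignment $z$. The compliance status $U$ equals $a$, $c$ or $n$ when $\{D(1),D(0)\}$ equals $(1,1)$, $(1,0)$ or $(0,0)$, respectively. Let $\omega_a,\omega_c,\omega_n$ be the corresponding probabilities. The target is
$$
\tau=CACE=E\{Y(1)-Y(0)\mid U=c\}.
$$

\begin{description}
\item[Assumption 1 (Instrumental variable design):] We have $D=D(Z)$ and $Y=Y(Z)$. The assignment is independent of the potential values, with $0<\xi=P(Z=1)<1$. Moreover $D(1)\geq D(0)$ and $\omega_c>0$. Given $U=a$, and given $U=n$, the outcomes $Y(1)$ and $Y(0)$ have the same distribution.
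\end{description}

This leaves one outcome density $f_u$ for each \emph{group} $u$: treated compliers ($1c$), control compliers ($0c$), and, when present, always-takers ($a$) and never-takers ($n$). Let $m\in\{2,3,4\}$ be the number of groups, and let $E_u$ denote expectation under $f_u$. Then $\tau=E_{1c}(Y)-E_{0c}(Y)$.

\begin{description}
\item[Assumption 2 (ODN missing data):] $P(R=1\mid Y=y,Z,D,U)=\rho(y)$ for a measurable function $\rho$, and $P(R=1)>0$.
\end{description}

The function $\rho$ may be discontinuous, and it may vanish on whole intervals. Put $g_u=\rho f_u$, and let $g_{zd}$ be the subdensity of $(Y,D=d,R=1)$ given $Z=z$. Then
\begin{equation}\label{obs}
\omega_ag_a=g_{01},\quad \omega_ng_n=g_{10},\quad \omega_cg_{1c}=g_{11}-g_{01},\quad \omega_cg_{0c}=g_{00}-g_{10},
\end{equation}
where $\omega_a=P(D=1\mid Z=0)$ and $\omega_n=P(D=0\mid Z=1)$. Knowing the observed distribution is thus equivalent to knowing $\xi$, the $\omega$'s and the $g_u$.

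\begin{description}
\item[Assumption 3 (Heterogeneous exponential family):] On an open interval $\mathcal Y$,
\begin{equation}\label{mix}
f_u(y)=\int_{[-1,1]} c(\theta)h(y)\exp\{\theta T(y)\}\,G_u(d\theta),
\end{equation}
where the $G_u$ are arbitrary probability distributions and $c(\theta)$ is the normalizing constant. The functions $h>0$ and $T$ are known, $T$ has a continuous nonvanishing derivative, and for some $\delta>0$,
\begin{equation}\label{tail}
\int(1+|y|)h(y)\exp\{(1+\delta)|T(y)|\}\,dy<\infty.
\end{equation}
\end{description}

Any compact parameter range becomes $[-1,1]$ after redefining $h$ and rescaling $T$. Assumption 3 covers the four kernels of Chen et al.\ (2014): normal and lognormal with a given $\sigma^2$, exponential, and Gamma with a given shape. We call a group \emph{homogeneous} if $G_u$ is a point mass. No relation among the $G_u$ is imposed. With the normal kernel, the assumption says that the outcome is a bounded true score plus independent normal noise.

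Write $\eta$ for the parameter $(\xi,\omega,\{G_u\},\rho)$ and $P_\eta$ for the observed distribution. A feature is \emph{identifiable at $\eta$} if it takes the same value at every $\tilde\eta$ in the model with $P_{\tilde\eta}=P_\eta$. Unless stated otherwise, the model is given by Assumptions 1 to 3, and further conditions concern the true $\eta$ only.

\section{Identifiability and Interval Estimation}

We first describe which parameters produce the same observed distribution. We then ask how far apart their values of $CACE$ can be when the observed distributions are merely close.

\subsection{Identifiability}

We have $f_u(y)=h(y)M_u\{T(y)\}$, where
$$
M_u(s)=\int e^{s\theta}c(\theta)\,G_u(d\theta),\qquad s\in\mathbb C.
$$
Each $M_u$ is entire and positive on the real line. The ratio $g_u/g_v$ is free of $\rho$, and it determines the meromorphic function $M_u/M_v$. What it cannot reveal is a factor shared by all the $M_u$.

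\begin{theorem}\label{id}
Suppose that Assumptions 1 to 3 hold and that no complex number is a zero of all the $M_u$. Then the $G_u$, the function $\rho$ (almost everywhere) and $CACE$ are identifiable under either of the following conditions.
\begin{itemize}
\item[(A)] For some $C>0$ and all $0<t\leq1$, the measure $\sum_uG_u$ gives mass at least $t/C$ to each of $[-1,-1+t]$ and $[1-t,1]$.
\item[(B)] $T(\mathcal Y)=\mathbb R$, and the model admits only response functions with $\inf\rho>0$.
\end{itemize}
\end{theorem}

Condition (A) says that some subjects lie near each end of the parameter range, and it places no restriction on $\rho$. Condition (B) is the usual positivity condition, with an unknown lower bound.

Common zeros are absent whenever one group is homogeneous. They are also exceptional in general. Start from any mixing distributions, and replace $G_{1c}$ by its tilt proportional to $e^{t\theta}G_{1c}(d\theta)$. This translates the zeros of $M_{1c}$ by $-t$, so they avoid the zeros of $M_{0c}$ for all but countably many $t$.

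For normal noise, positivity removes the need to know the range or the variances.

\begin{corollary}\label{cor}
Let Assumptions 1 and 2 hold. Consider the model in which $\inf\rho>0$ and, in group $u$, $Y=\Theta+\sigma_u\varepsilon$. Here $\varepsilon\sim N(0,1)$ is independent of $\Theta$, the $\sigma_u>0$ are unknown, and $\Theta$ has an unknown group-specific distribution with unknown bounded support. If the entire extensions of the $f_u$ have no common zero, then the whole model is identifiable, including $CACE$.
\end{corollary}

Next we describe the effect of common zeros. They come in conjugate pairs. If there are $2k<\infty$ of them, counted with multiplicity, let $Q$ be the monic polynomial with these zeros. Define the space of real polynomials
$$
\mathcal N=\big\{p:\ \deg p\leq2k,\ \ E_u\{p(T)/Q(T)\}=0\text{ for all }u\big\}.
$$

\begin{theorem}\label{iff}
Suppose that Assumptions 1 to 3 hold, every $G_u$ has a density bounded away from zero on $[-1,1]$, and $\sup\rho<1$. If there are infinitely many common zeros, then $\{G_u\}$ is not identifiable. Otherwise, $\{G_u\}$ is identifiable if and only if $\mathcal N=\{0\}$, and $CACE$ is identifiable if and only if
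$$
E_{1c}\{Yp(T)/Q(T)\}=E_{0c}\{Yp(T)/Q(T)\}\quad\text{for all }p\in\mathcal N.
$$
\end{theorem}

We have $\dim\mathcal N\geq2k+1-m$. In the setting of Theorem \ref{iff}, a trial with perfect compliance therefore identifies the outcome distributions exactly when there is no common zero. A trial with noncompliance can tolerate at most one conjugate pair.

\subsection{A Confidence Interval for $CACE$}

Since the zeros are unknown, coverage should not depend on them. We project a distribution-free confidence region, in the manner of Donoho (1988). Let $\|P-P'\|$ be the supremum of $|P(A)-P'(A)|$ over the events $\{Z=z,D=d\}$ and $\{Z=z,D=d,R=1,Y\leq y\}$. Let $\hat P$ be the empirical distribution and fix $0<\alpha<1/2$. Define $I_N$ as the closed convex hull of
$$
\big\{\tau(\tilde\eta):\ \|P_{\tilde\eta}-\hat P\|\leq\epsilon_N\big\},\qquad \epsilon_N=\{\log(16/\alpha)/(2N)\}^{1/2},
$$
where $\tilde\eta$ ranges over the whole model of Assumptions 1 to 3. Write $|I_N|$ for its length.

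\begin{theorem}\label{root}
Under Assumptions 1 to 3, the following statements hold.
\begin{itemize}
\item[(i)] $P(\tau\in I_N)\geq1-\alpha$ for every $\eta$ and $N$. If $CACE$ is identifiable at $\eta$, then $|I_N|\to0$ in probability.
\item[(ii)] If $G_u$ is a point mass at $\theta_u$ for every $u$, and at least three of the $\theta_u$ are distinct, then $\eta$ is identifiable and $|I_N|=O_P(N^{-1/2})$.
\end{itemize}
\end{theorem}

Part (ii) needs neither (A) nor (B). When the homogeneous model is correct, guarding against all mixtures does not change the order of the error. Section 4 shows that two distinct values are not enough, so noncompliance is essential for this conclusion.

\subsection{The Optimal Length under Diffuse Heterogeneity}

We now consider mixing distributions that are spread over the whole range.

\begin{description}
\item[Assumption 4 (Nondegenerate diffuse heterogeneity):] Each measure $c(\theta)G_u(d\theta)$ has a positive density $q_u\in C^1[-1,1]$. Moreover:
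\begin{itemize}
\item[(a)] the $M_u$ have no common zero, and the vectors $\{q_u(1)\}_u$ and $\{q_u(-1)\}_u$ are not proportional;
\item[(b)] the $m\times m$ matrix with entries $E_u(T^j)$, $0\leq j<m$, is nonsingular;
\item[(c)] $\Gamma=E_{1c}\{Yp_m(T)\}-E_{0c}\{Yp_m(T)\}\neq0$, where $p_m$ is the unique monic polynomial of degree $m$ with $E_u\{p_m(T)\}=0$ for all $u$.
\end{itemize}
\end{description}

For each of the four kernels of Section 2, conditions (a) to (c) hold on an open and dense set of positive $C^1$ mixing densities. We verify this in Appendix E.

\begin{theorem}\label{rate}
Under Assumptions 1 to 4, the following statements hold.
\begin{itemize}
\item[(i)] $|I_N|=O_P\{(\log\log N/\log N)^m\}$. For the exponential and Gamma kernels, if the true $\rho$ has a positive infimum, then $|I_N|=O_P\{(\log N)^{-m}\}$.
\item[(ii)] Suppose that $\sup\rho<1$. Let $I_N'$ be any intervals with coverage at least $1-\alpha$ at every identifiable parameter of the model of Assumptions 1 to 3. Then, for some $C$ depending on $\eta$,
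$$
\liminf_{N\to\infty}P\big\{|I_N'|\geq C^{-1}(\log N)^{-m}\big\}\geq1-2\alpha.
$$
For the normal and lognormal kernels, this holds with $(\log\log N/\log N)^m$ in place of $(\log N)^{-m}$.
\end{itemize}
\end{theorem}

The bounds match for all four kernels, and $I_N$ attains them without knowing whether Theorem \ref{root}(ii) or Theorem \ref{rate} applies.

The exponent arises as follows. A competing parameter that fits the data multiplies all the $f_u$ by nearly the same function $w(T)$. We show that $w$ is analytic and bounded on a disk whose radius $r$ grows roughly like $\log N$, so its $j$th Taylor coefficient is $O(r^{-j})$. The $m$ equations $\int w(T)f_u\,dy\approx1$ control the first $m$ coefficients. The next one stays free, and it has order $r^{-m}$.

\section{Examples and Sensitivity Analysis}

First, all four main simulation designs of Chen et al.\ (2014, Table 1) have homogeneous groups with four distinct parameters. Their normal design, for instance, has means $5,4,6,3$ and variance one. Treat the parameter common to the groups as known; in their Gamma design this is the rate, so that $T$ is a multiple of $\log y$. Theorem \ref{root}(ii) then applies for any admissible range containing the four values.

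Second, the conclusion is stable under a small amount of heterogeneity. Fix $\eta_0$ as in Theorem \ref{root}(ii), and obtain $\eta$ by replacing each point mass by a distribution with the same mean and variance at most $V$. Taylor expansion of the kernel in $\theta$ gives $\|P_\eta-P_{\eta_0}\|\leq CV$. Inequality (B.3) of Appendix B then yields $|I_N|=O_P(N^{-1/2}+V)$.

Third, Theorem \ref{root}(ii) fails with two distinct values. Let every $f_u$ be $N(\mu,1)$ or $N(-\mu,1)$, with $\tau=2\mu\neq0$ and both means interior to the range. For small $\gamma,\phi>0$, put
$$
w(y)=1-\gamma+\gamma\,\frac{\cosh(\phi y)}{e^{\phi^2/2}\cosh(\phi\mu)}.
$$
Each $wf_u$ is a mixture of three normal densities with variance one. If $\sup\rho\leq1-\gamma$, then $\rho/w$ is a response function, and the observed distribution is unchanged. However, $CACE$ changes by $2\gamma\phi\tanh(\phi\mu)$.

Finally, the boundedness of $\Theta$ cannot be dropped from Corollary \ref{cor}. Let $\Theta\sim N(\mu_u,1)$, $\sigma_u=1$ and $\sup\rho<1$, so that the $f_u$ have no zeros. In group $u$,
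$$
E\big[e^{j^2}\cos\{j(2\Theta-\mu_u)\}\mid Y=y\big]=\cos(jy).
$$
Multiplying the mixing densities by $1+\sum_{j=1}^{m+1}a_je^{j^2}\cos\{j(2\theta-\mu_u)\}$ thus multiplies every $f_u$ by $w(y)=1+\sum_ja_j\cos(jy)$. The $m$ normalizing constraints have arbitrarily small nonzero solutions $(a_j)$. Replacing $\rho$ by $\rho/w$ shows that the outcome distributions are not identifiable.

\section{Discussion}

Under ODN, identifiability of $CACE$ does not require a finite-dimensional model for either the outcome or the response. A kernel of known form with bounded heterogeneity is generically enough. Noncompliers also have an unexpected role. Their outcomes do not enter the definition of $CACE$, yet each group of them improves the optimal rate by one logarithmic factor. The proofs use the trial design only through (\ref{obs}), so they also apply to a difference of means between two levels of any $m$-valued shadow variable.

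The results have limits. Identification relies on analytic continuation, and hence on a correctly specified kernel. Theorem \ref{rate} shows that precision improves very slowly under diffuse heterogeneity, whatever method is used. Our rates require a known kernel and range, and their constants depend on the true parameter; we have not found the rate in the setting of Corollary \ref{cor}. Computing $I_N$ involves a nonconvex optimization, and we have not studied its numerical performance.

\section*{Appendices}

Throughout, $C$ denotes a positive constant that may depend on the kernel and on the true $\eta$, but not on the competitor $\tilde\eta$. We write $x=\mathrm{Re}\,s$ and
$$
\Delta_{uv}=\tilde M_uM_v-\tilde M_vM_u.
$$
Every parameter satisfies $|\tilde M_u(s)|\leq\tilde M_u(x)\leq Ce^{|x|}$. By (\ref{tail}), the resulting envelope $Che^{|T|}$ of the densities is integrable against $(1+|y|)|T|^j$ for every $j$.

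\subsection*{Appendix A: Proofs of the identifiability results}

For a nonzero entire function $F$ of exponential type, let $H_F(\phi)=\limsup_{r\to\infty}r^{-1}\log|F(re^{i\phi})|$ be its indicator. We use four classical facts (Levin, 1964, Chapters I, III and V).
\begin{itemize}
\item[(F1)] A quotient of functions of exponential type has exponential type if it is entire.
\item[(F2)] $H_F$ is the support function of a nonempty compact convex set, and its maximum is the type of $F$.
\item[(F3)] If $F$ is bounded on a line through the origin, then it has completely regular growth, and so $H_{FG}=H_F+H_G$ for every nonzero $G$ of exponential type.
\item[(F4)] A function of exponential type zero that is $O(|x|^j)$ on the real line is a polynomial of degree at most $j$.
\end{itemize}

\begin{lemma}\label{factor}
Suppose that (A) or (B) holds and that there are $2k<\infty$ common zeros. If $P_{\tilde\eta}=P_\eta$, then $\tilde M_u=(F/Q)M_u$ for all $u$, where $F$ is a real polynomial of degree at most $2k$.
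\end{lemma}

\noindent{\it Proof.} By (\ref{obs}), $\rho M_u(T)=\tilde\rho\tilde M_u(T)$ almost everywhere, so $\rho\Delta_{uv}(T)=0$. The entire function $\Delta_{uv}$ thus vanishes on an uncountable set, and hence everywhere. Therefore $w=\tilde M_u/M_u$ does not depend on $u$. At each point we may choose the $u$ for which $M_u$ vanishes to the lowest order. This shows that $F=Qw$ is entire, and (F1) shows that it has exponential type.

Under (A), restricting the integral to within $1/|x|$ of the appropriate endpoint gives $\sum_uM_u(x)\geq C^{-1}e^{|x|}/|x|$ for $|x|\geq1$. Hence $w(x)=O(|x|)$ on the real line. Under (B), $w(T)=\rho/\tilde\rho$ almost everywhere, so $w$ is bounded on the real line. In both cases $F(x)=O(|x|^{2k+1})$, and so $H_F(0)\leq0$ and $H_F(\pi)\leq0$.

The functions $M_u$ and $\tilde M_u$ are bounded on the imaginary axis. By (F2), their indicators vanish at $\pm\pi/2$. Applying (F3) to $FM_u=Q\tilde M_u$ gives $H_F(\pm\pi/2)=0$. By (F2), $F$ has type zero. By (F4), it is a polynomial of degree at most $2k+1$. It is positive on the real line, so its degree is even. \qed

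\medskip
\noindent{\it Proof of Theorem \ref{id}.} Lemma \ref{factor} with $k=0$ shows that $\tilde f_u$ is a constant multiple of $f_u$. Both are densities, so they are equal. Uniqueness of Laplace transforms gives $\tilde G_u=G_u$, and then $\tilde\rho=g_u/f_u=\rho$. \qed

\medskip
\noindent{\it Proof of Corollary \ref{cor}.} Write $f_u(y)=\exp\{-y^2/(2\sigma_u^2)\}M_u(y)$, where $M_u$ is now the Laplace transform of a positive measure with compact support. Since $\inf\rho>0$, we have $\log g_u(y)=-y^2/(2\sigma_u^2)+O(1+|y|)$ almost everywhere. This identifies $\sigma_u$. Any competitor therefore satisfies $\tilde M_u/M_u=\rho/\tilde\rho$ for all $u$. The argument for case (B) of Lemma \ref{factor} shows that this ratio is constant, and it must equal one. \qed

\medskip
\noindent{\it Proof of Theorem \ref{iff}.} Condition (A) holds. Suppose first that $k<\infty$. By Lemma \ref{factor}, every competitor has $\tilde f_u=\{1+p(T)/Q(T)\}f_u$ with $p=F-Q$, and normalization forces $p\in\mathcal N$. Both equivalences follow once we show that every sufficiently small $p\in\mathcal N$ occurs.

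Let $M$ be the Laplace transform of a complex measure $\lambda$ on $[-1,1]$, with $M(\zeta)=0$. By Fubini's theorem, $M(s)/(s-\zeta)$ is the transform of the bounded function
$$
\theta\mapsto-\int_{[-1,\theta]}e^{\zeta(\phi-\theta)}\lambda(d\phi),\qquad -1\leq\theta\leq1.
$$
Expand $p/Q$ in partial fractions and apply this repeatedly. We find that $(p/Q)M_u$ is a real multiple of $M_u$ plus the transform of a bounded real function, both linear in $p$. The true densities are bounded away from zero. So for small $p$, the function $(1+p/Q)M_u$ is the transform of a positive measure $c(\theta)\tilde G_u(d\theta)$. Since $p\in\mathcal N$, each $\tilde G_u$ has mass one. Since $p/Q$ is bounded on $\mathbb R$ and $\sup\rho<1$, the function $\tilde\rho=\rho/\{1+p(T)/Q(T)\}$ takes values in $[0,1]$. This gives the required competitor.

If there are infinitely many common zeros, use the same construction with $Q$ formed from $m$ conjugate pairs of them. The corresponding space $\mathcal N$ is nonzero. \qed

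\subsection*{Appendix B: Proof of Theorem \ref{root}}

Define $\Omega(\epsilon)=\sup\{|\tau(\tilde\eta)-\tau(\eta)|:\|P_{\tilde\eta}-P_\eta\|\leq\epsilon\}$. The inequality of Massart (1990), applied to four cell probabilities and four subdistribution functions, gives $P(\|\hat P-P_\eta\|>\epsilon)\leq16e^{-2N\epsilon^2}$. This proves the coverage statement. It also gives
\begin{equation}
|I_N|\leq2\Omega(\epsilon_N+\|\hat P-P_\eta\|),\qquad \epsilon_N+\|\hat P-P_\eta\|=O_P(N^{-1/2}).\tag{B.1}
\end{equation}

Let $\|P_{\tilde\eta}-P_\eta\|\leq\epsilon$ with $\epsilon$ small. By (\ref{obs}), the integral of $\tilde g_u-g_u$ over any interval is at most $C\epsilon$ in absolute value. Moreover,
$$
\rho h\Delta_{uv}(T)=\tilde M_u(T)(g_v-\tilde g_v)-\tilde M_v(T)(g_u-\tilde g_u).
$$
Let $\nu$ be the image of $\rho(y)h(y)\,dy$ under $T$; it is nonzero and absolutely continuous. For a compact interval $J\subset T(\mathcal Y)$ and $\chi\in C^1(J)$, integration by parts gives
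\begin{equation}
\Big|\int_J\chi\Delta_{uv}\,d\nu\Big|\leq C\epsilon(1+|J|)\max_{u'}\|\chi\tilde M_{u'}\|_{C^1(J)}.\tag{B.2}
\end{equation}

\noindent{\it Proof of part (i).} It remains to show that identifiability implies $\Omega(\epsilon)\to0$. Take competitors whose distance from $P_\eta$ tends to zero. Along a subsequence, $\tilde G_u\to G_u^*$ weakly, and $\tilde\rho\to\rho^*$ in the weak-star topology of $L^\infty$. Dominated convergence gives $\int(1+|y|)|\tilde f_u-f_u^*|\,dy\to0$. Hence $\rho^*f_u^*=g_u$, and the limit has the same observed distribution as $\eta$. Its $CACE$ is therefore $\tau$, and $\tau(\tilde\eta)\to\tau$. \qed

\medskip
For part (ii) we use a form of the variation diminishing property (Karlin, 1968).

\begin{lemma}\label{sign}
Let $\psi\not\equiv0$ be real analytic. Suppose that $\int h\,\psi(T)T^ie^{\theta_lT}dy=0$ for $0\leq i<i_l$, where the $\theta_l$ are distinct. Then $\psi$ changes sign at least $\sum_li_l$ times on $T(\mathcal Y)$.
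\end{lemma}

\noindent{\it Proof.} Suppose that $\psi$ changes sign at $j<\sum_li_l$ points. Order the functions $t^ie^{\theta_lt}$ by $l$ and then by $i$. Some nonzero combination of the first $j+1$ of them vanishes at these points. By Rolle's theorem it has at most $j$ real zeros with multiplicity, so it changes sign exactly there. Its product with $\psi$ has constant sign and cannot integrate to zero. \qed

\medskip
\noindent{\it Proof of part (ii).} The ratio $w_u=\tilde M_u/M_u$ is the Laplace transform of a positive measure $\kappa_u$ on $[-1-\theta_u,1-\theta_u]$, with mass at most $C$. Put $\lambda_u(d\phi)=\phi^2\kappa_u(d\phi)$. Then
$$
w_u(t)-1=a_u+b_ut+\int\frac{e^{\phi t}-1-\phi t}{\phi^2}\,\lambda_u(d\phi)
$$
for some $a_u$ and $b_u$. The integrand, defined as $t^2/2$ at $\phi=0$, is continuous and is convex in $t$. At $t=T$, its product with $f_u$ is at most $ChT^2e^{|T|}$. Let $\Lambda=\sum_u\{|a_u|+|b_u|+\lambda_u(\mathbb R)\}$. Then $\Lambda\leq C$ and $|\tau(\tilde\eta)-\tau|\leq C\Lambda$.

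We claim that $\Lambda\leq C\|P_{\tilde\eta}-P_\eta\|$. Otherwise there are competitors with $\Lambda>0$ and $\|P_{\tilde\eta}-P_\eta\|/\Lambda\to0$. Along a subsequence, $a_u/\Lambda$ and $b_u/\Lambda$ converge, and $\lambda_u/\Lambda$ converges weakly. Hence $(w_u-1)/\Lambda$ converges locally uniformly to an entire function $\psi_u$ that is convex on $\mathbb R$. These limits satisfy
$$
\sum_u\{|\psi_u(0)|+|\psi_u'(0)|+\psi_u''(0)\}=1.
$$
Since $E_u\{w_u(T)\}=1$, dominated convergence gives $E_u\{\psi_u(T)\}=0$.

Now $\Delta_{uv}=M_uM_v(w_u-w_v)$. Dividing (B.2) by $\Lambda$, with $\chi=1$, gives $\int_JM_uM_v(\psi_u-\psi_v)\,d\nu=0$ for every $J$. By analyticity, all the $\psi_u$ equal one function $\psi\not\equiv0$. Lemma \ref{sign} shows that $\psi$ changes sign at least three times, which contradicts convexity. This proves the claim. It implies that $\eta$ is identifiable and that
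\begin{equation}
\Omega(\epsilon)\leq C\epsilon.\tag{B.3}
\end{equation}
The result follows from (B.1). \qed

\subsection*{Appendix C: Proof of the upper bound in Theorem \ref{rate}}

Let $\|P_{\tilde\eta}-P_\eta\|\leq\epsilon$ with $\epsilon$ small. Put $r=\kappa\log(1/\epsilon)/\log\log(1/\epsilon)$ in general. For the exponential and Gamma kernels with $\inf\rho>0$, put $r=\kappa\log(1/\epsilon)$. The small constant $\kappa>0$ is chosen below. By (B.1), it suffices to prove that $|\tau(\tilde\eta)-\tau|\leq Cr^{-m}$.

We use two polynomial inequalities (Borwein and Erd\'elyi, 1995). Let $p$ have degree at most $L$. The Remez inequality gives $\max_{[-1,1]}|p|\leq(8/|E|)^L\sup_E|p|$ for real $p$ and any $E\subset[-1,1]$ of positive measure. Bernstein's growth inequality gives $|p(s)|\leq\{|s|+(1+|s|^2)^{1/2}\}^L\max_{[-1,1]}|p|$ for complex $s$.

\medskip
\noindent{\it Step 1: the cross-relation nearly holds on a large disk.} We show that for every large constant $K$, there is a $\kappa$ such that
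\begin{equation}
|\Delta_{uv}(s)|\leq Ce^{-Kr},\qquad |s|\leq r.\tag{C.1}
\end{equation}
Write $\Delta=\Delta_{uv}$. In general, fix an interval $J\subset[-b,b]$ with $\nu(J)>0$. Taking $\chi=\Delta$ in (B.2) gives $\int_J\Delta^2d\nu\leq C\epsilon$. The density of $\nu$ is bounded below on a subset of $J$ of positive measure. By Chebyshev's inequality, $|\Delta|\leq C\epsilon^{1/2}$ on a set $E\subset[-b,b]$ with $|E|\geq b/C$.

In the exponential and Gamma cases, we may assume that $T(\mathcal Y)=(0,\infty)$. Take $b=r$ and $J=[r/2,r]$. The density of $\nu$ is at least $e^{-Cr}$ on $J$. The same argument gives $|\Delta|\leq e^{Cr}\epsilon^{1/2}$ on a set $E\subset J$ with $|E|\geq b/4$.

Let $L=\lceil Kr\rceil$ with $K\geq2e^2$. The function $\Delta$ is the transform of a signed measure on $[-2,2]$ with total variation at most $C$. So on $|s|\leq r$, its Taylor polynomial of degree $L$ has error at most $C(2e|s|/L)^L$. Applying the two inequalities to this polynomial on $[-b,b]$ gives
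$$
\max_{|s|\leq r}|\Delta(s)|\leq(C_1r/b)^L\sup_E|\Delta|+C(2eC_1/K)^L+Ce^{-L},
$$
where $C_1\geq1$ does not depend on $K$. If $K\geq2e^2C_1$, the last two terms are at most $Ce^{-Kr}$. For either choice of $r$ and small $\kappa$, the first term is at most $\epsilon^{1/4}\leq e^{-Kr}$. This proves (C.1).

\medskip
\noindent{\it Step 2: an approximate common factor.} Integration by parts gives
$$
sM_u(s)=q_u(1)e^s-q_u(-1)e^{-s}-\int_{-1}^1q_u'(\theta)e^{s\theta}d\theta.
$$
The integral is $o(e^{|x|})$ uniformly as $|s|\to\infty$, as one sees by approximating $q_u'$ in $L^1$ by smooth functions. The two endpoint vectors are linearly independent, so the first two terms form a vector of norm at least $C^{-1}e^{|x|}$. On compact sets we use the absence of common zeros. Therefore
\begin{equation}
\max_u|M_u(s)|\geq\frac{e^{|x|}}{C(1+|s|)},\qquad s\in\mathbb C.\tag{C.2}
\end{equation}

H\"ormander (1967, Theorem 1) showed that if functions $M_u$ of exponential type satisfy $\sum_u|M_u(s)|\geq C^{-1}e^{-C|s|}$, then $\sum_uA_uM_u=1$ for some entire $A_u$ of exponential type. See Berenstein and Yger (1989) for more on such identities. The $A_u$ depend only on $\eta$. Define the entire function $w=\sum_uA_u\tilde M_u$. Then $wM_v-\tilde M_v=\sum_uA_u\Delta_{uv}$. Taking $K$ large in (C.1), we obtain
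\begin{equation}
|\tilde M_v(s)-w(s)M_v(s)|\leq e^{-r},\qquad |s|\leq r.\tag{C.3}
\end{equation}

\medskip
\noindent{\it Step 3: the normalizing constraints.} Put
$$
S=1+\max_{|s|\leq r}|(1+s^2/r^2)w(s)|.
$$
The factor $1+s^2/r^2$ is borrowed from Newman (1980). On $|s|\leq r/2$ we have $|w-1|\leq2S$. Let $p$ be the Taylor polynomial of $w-1$ of degree $m-1$. By Cauchy's estimates,
$$
|w(s)-1-p(s)|\leq CS(|s|/r)^m,\qquad |s|\leq r/4.
$$
Split the identity $\int(\tilde f_u-f_u)\,dy=0$ at $|T|=r/4$. By (\ref{tail}), the outer part is $O(e^{-\delta r/4})$. By (C.3), the inner part then gives
$$
|E_u\{p(T)1(|T|\leq r/4)\}|\leq CSr^{-m}\quad\text{for every }u.
$$
The truncated moment matrix converges to the nonsingular matrix of Assumption 4(b). So every coefficient of $p$ has modulus at most $CSr^{-m}$, and
\begin{equation}
|w(s)-1|\leq CS\{(1+|s|)/r\}^m,\qquad |s|\leq r/4.\tag{C.4}
\end{equation}

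\medskip
\noindent{\it Step 4: nonnegativity bounds $S$.} For real $x$, let $\Psi(x)=e^{-|x|}\sum_u\tilde M_u(x)$. The $\tilde G_u$ are nonnegative and supported on $[-1,1]$, so $\Psi$ is nonincreasing in $|x|$ on each half-line. Fix $0<\gamma\leq1/4$ and let $r\geq1/\gamma$. The constants in this step do not depend on $\gamma$.

Since $q_u$ is bounded, $|x|e^{-|x|}M_u(x)\leq C$. Hence (C.3) and (C.4) give $|x|\Psi(x)\leq C(1+S\gamma^m)$ for $|x|\leq\gamma r$. By monotonicity,
$$
|x|\Psi(x)\leq C\gamma^{-1}(1+S\gamma^m),\qquad |x|\leq r.
$$
On the circle $|s|=r$ we have $|1+s^2/r^2|=2|x|/r$. On the same circle, (C.2) and (C.3) give $|w(s)|\leq Cr\{\Psi(x)+e^{-r}\}$. The maximum principle now yields
$$
S\leq C\gamma^{-1}+C\gamma^{m-1}S.
$$
Because $m\geq2$, we can fix $\gamma$ with $C\gamma^{m-1}\leq1/2$. Thus $S$ is bounded by a constant.

\medskip
\noindent{\it Step 5: conclusion.} By (C.3), (C.4) and (\ref{tail}), we have $\int|y||\tilde f_u-f_u|\,dy\leq Cr^{-m}$ for every $u$. Hence $|\tau(\tilde\eta)-\tau|\leq Cr^{-m}$. \qed

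\subsection*{Appendix D: Proof of the lower bound in Theorem \ref{rate}}

The proof of Theorem \ref{iff} divided the $M_u$ by linear factors at their common zeros. There are no such zeros here, but division at a distant imaginary point is still possible to high order. We show this by matching moments through duality, a device used for lower bounds by Lepski et al.\ (1999).

\begin{lemma}\label{divide}
Let $M$ be the Laplace transform of $q\in C^1[-1,1]$. Let $L\geq1$ be an integer, and let $\zeta$ be purely imaginary with $|\zeta|\geq6L$. There is a complex function on $[-1,1]$, bounded by a constant depending only on $q$, whose Laplace transform is $M(s)/(1-s/\zeta)+O(s^L)$ as $s\to0$.
\end{lemma}

\noindent{\it Proof.} For a polynomial $p$ of degree less than $L$, put $V_p=\sum_{j\geq0}\zeta^{-j}p^{(j)}$. Norms refer to $[-1,1]$. By Bernstein's growth inequality, the primitive of $p$ that vanishes at zero has modulus at most $e^{L|s|}\|p\|_1$. Cauchy's estimate on the circle of radius $(j+1)/L$ gives $|p^{(j)}(0)|\leq(eL)^{j+1}\|p\|_1$. Summing over $j$ gives $|V_p(0)|\leq|\zeta|\|p\|_1$.

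We have $V_p'=\zeta(V_p-p)$ and $|e^{\zeta\theta}|=1$ for real $\theta$. Solving this equation from zero gives $\|V_p\|_\infty\leq2|\zeta|\|p\|_1$. Therefore
$$
\Big|\int V_p\,q\Big|=\Big|\int pq+\zeta^{-1}\Big([V_p\,q]_{-1}^1-\int V_p\,q'\Big)\Big|\leq C\|p\|_1.
$$
By the Hahn--Banach theorem, there is a function $b$ with $\|b\|_\infty\leq C$ and $\int pb=\int V_p\,q$ for all such $p$. For $p(\theta)=\theta^l$, the right side is the $l$th derivative of $M(s)/(1-s/\zeta)$ at zero. \qed

\medskip
\noindent{\it Step 1: perturbations.} Let $L$ be large, put $r=6L$, and define
$$
W_j(s)=(s/r)^j\prod_{l=1}^m\{1+s^2/(lr)^2\}^{-1},\qquad 0\leq j\leq m.
$$
These functions are bounded on $\mathbb R$ and on $|s|\leq L$, uniformly in $L$. Each is a linear combination of the functions $(1-s/\zeta)^{-1}$ with $\zeta=\pm ir,\ldots,\pm imr$, and the coefficients do not depend on $L$. Apply Lemma \ref{divide} and take real parts. We obtain real functions $b_{uj}$ with $\|b_{uj}\|_\infty\leq C$, whose transforms $B_{uj}$ are such that $B_{uj}-W_jM_u$ vanishes to order $L$ at zero.

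For real $t$, this difference has modulus at most $Ce^{|t|}$. For $|t|\leq L$, Schwarz's lemma bounds it by $C(e|t|/L)^L$. Define
$$
\beta_L=\max_{u,j}\int(1+|y|)h\,|B_{uj}(T)-W_j(T)M_u(T)|\,dy.
$$
Splitting the integral at $|T|=L/e^2$ and using (\ref{tail}) gives $\beta_L\leq Ce^{-L/C}$. For the normal and lognormal kernels, $T$ has Gaussian tails under $h$. Splitting at $|T|=L^{2/3}$ then gives $\beta_L\leq Ce^{-(L\log L)/C}$.

\medskip
\noindent{\it Step 2: a competitor.} By dominated convergence and the bound on $\beta_L$,
\begin{equation}
r^j\int y^lh\,B_{uj}(T)\,dy\to E_u(Y^lT^j),\qquad l=0,1.\tag{D.1}
\end{equation}
Set $a_m=1$. By Assumption 4(b), for large $L$ the $m$ equations $\sum_{j=0}^ma_jr^j\int hB_{uj}(T)\,dy=0$ determine $a_0,\ldots,a_{m-1}$. These solutions converge to the coefficients of $p_m$. For a small fixed $\gamma>0$, define
$$
\tilde q_u=q_u+\gamma\sum_{j=0}^ma_jr^{j-m}b_{uj},\qquad w=1+\gamma\sum_{j=0}^ma_jr^{j-m}W_j,\qquad \tilde\rho=\rho/w(T).
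$$
The sums are bounded uniformly in $L$. We can thus choose $\gamma$ so that $\tilde q_u\geq q_u/2$, $w\geq1/2$ on $\mathbb R$, and $\tilde\rho\leq1$. The equations for the $a_j$ ensure that $\tilde q_u/c$ is a probability density. Keeping $\xi$ and $\omega$ unchanged, we obtain a parameter $\tilde\eta$ in the model.

We have $\tilde g_u-g_u=\rho h\{\tilde M_u(T)-w(T)M_u(T)\}/w(T)$. So the total variation distance between $P_{\tilde\eta}$ and $P_\eta$ is at most $C\beta_L$. On the other hand, (D.1) gives
$$
\tau(\tilde\eta)-\tau=\gamma r^{-m}\{\Gamma+o(1)\}.
$$
As noted after Theorem \ref{id}, an arbitrarily small tilt of $\tilde G_{1c}$ removes any common zeros. Choose it so that the distance changes by at most $e^{-L^2}$ and $CACE$ changes by $o(r^{-m})$. Condition (A) holds, so the resulting $\tilde\eta$ is identifiable.

\medskip
\noindent{\it Step 3: conclusion.} Take $L=\lceil K\log N\rceil$ in general, and $L=\lceil K\log N/\log\log N\rceil$ for the normal and lognormal kernels. For large $K$, the total variation distance between the laws of the two samples of size $N$ tends to zero. Under $\eta$, the interval $I_N'$ then contains both $\tau$ and $\tau(\tilde\eta)$ with probability at least $1-2\alpha-o(1)$. Since $\Gamma\neq0$, the result follows. \qed

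\subsection*{Appendix E: Verification that Assumption 4 is generic}

Condition (a) is dense. Indeed, tilting $G_{1c}$ by $e^{t\theta}$ leaves common zeros for at most countably many $t$, and proportional endpoint vectors for at most one $t$. It is open by (C.2), because a change of size $\epsilon$ in the $C^1$ norm of $q_u$ changes $M_u(s)$ by at most $C\epsilon e^{|x|}/(1+|s|)$.

Conditions (b) and (c) say that two determinants are nonzero: that of the moment matrix, and the bordered determinant equal to its product with $\Gamma$. Both are weakly continuous in $\{G_u\}$ and polynomial along line segments. The conditions are therefore open, and they are dense once they hold for one choice of positive smooth densities. By continuity, it suffices to find point masses at distinct $\theta_u$ for which they hold.

For such point masses, (b) follows from Lemma \ref{sign}, since a polynomial of degree less than $m$ cannot change sign $m$ times. The same lemma shows that the $\theta_u$ are the only zeros of $\theta\mapsto E_\theta\{p_m(T)\}$ and that they are simple. The derivative at $\theta_u$ is $E_u\{Tp_m(T)\}$, so these numbers alternate in sign. For the normal, exponential and Gamma kernels, $T$ is a multiple of $y$. Choosing $\theta_{1c}$ and $\theta_{0c}$ adjacent then gives $\Gamma\neq0$.

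For the lognormal kernel with log-means $\mu_u$, direct calculation shows that $\Gamma$ is a nonzero multiple of
$$
e^{\mu_{1c}}\prod_u(\mu_{1c}+\sigma^2-\mu_u)-e^{\mu_{0c}}\prod_u(\mu_{0c}+\sigma^2-\mu_u).
$$
This vanishes on no open set, because $\exp(\mu_{1c}-\mu_{0c})$ is not a rational function. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item J. D. Angrist, G. W. Imbens, and D. B. Rubin. Identification of causal effects using instrumental variables. \emph{Journal of the American Statistical Association}, 91:444--455, 1996.
\item K. Beppu and K. Morikawa. Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. arXiv:2304.02270, 2023.
\item C. A. Berenstein and A. Yger. Analytic Bezout identities. \emph{Advances in Applied Mathematics}, 10:51--74, 1989.
\item P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
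\item H. Chen, Z. Geng, and X. H. Zhou. Identifiability and estimation of causal effects in randomized trials with noncompliance and completely nonignorable missing data. \emph{Biometrics}, 65:675--682, 2009.
\item H. Chen, P. Ding, Z. Geng, and X. H. Zhou. Semiparametric inference of the complier average causal effect with nonignorable missing outcomes. arXiv:1409.0895, 2014.
\item X. D'Haultf\oe uille. A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics}, 154:1--15, 2010.
\item D. L. Donoho. One-sided inference about functionals of a density. \emph{The Annals of Statistics}, 16:1390--1420, 1988.
\item C. E. Frangakis and D. B. Rubin. Addressing complications of intention-to-treat analysis in the combined presence of all-or-none treatment-noncompliance and subsequent missing outcomes. \emph{Biometrika}, 86:365--379, 1999.
\item L. H\"ormander. Generators for some rings of analytic functions. \emph{Bulletin of the American Mathematical Society}, 73:943--949, 1967.
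\item K. Imai. Statistical analysis of randomized experiments with non-ignorable missing binary outcomes: an application to a voting experiment. \emph{Journal of the Royal Statistical Society: Series C}, 58:83--104, 2009.
\item S. Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\item O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.
\item B. Ya. Levin. \emph{Distribution of Zeros of Entire Functions}. American Mathematical Society, 1964.
\item P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{The Annals of Probability}, 18:1269--1283, 1990.
\item W. Miao, P. Ding, and Z. Geng. Identifiability of normal and normal mixture models with nonignorable missing data. \emph{Journal of the American Statistical Association}, 111:1673--1683, 2016.
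\item D. J. Newman. Simple analytic proof of the prime number theorem. \emph{American Mathematical Monthly}, 87:693--696, 1980.
\item G. Tang, R. J. A. Little, and T. E. Raghunathan. Analysis of multivariate missing data with nonignorable nonresponse. \emph{Biometrika}, 90:747--764, 2003.
\item G. Xu, H. Liu, L. Tong, and T. Kailath. A least-squares approach to blind channel identification. \emph{IEEE Transactions on Signal Processing}, 43:2982--2993, 1995.
\item J. Zhao and Y. Ma. A versatile estimation procedure without estimating the nonignorable missingness mechanism. \emph{Journal of the American Statistical Association}, 117:1916--1930, 2022.
\end{list}

\end{document}
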